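# Influence Maximization at Community Level: The Optimal Approximation Exponent for Every Fixed Threshold under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Maximization at the Community level (IMC) asks for $k$ seed users that maximize the expected benefit of the communities whose number of activated members reaches a threshold. With $r$ communities, the known approximation ratios are polynomial in $r$, while the known hardness under the exponential time hypothesis (ETH) is only $r^{o(1)}$. We close this gap for every fixed bound $d\ge2$ on the thresholds, assuming randomized ETH. Let**

$$\theta_d=\max_{\rho\in\{1,\dots,d-1\}}\ \frac{\rho}{1+\sum_{s=1}^{\rho}\frac{d}{d-s}} .$$

**We prove that: (1) for $k\ge d$, IMC has a randomized polynomial-time $O(r^{\theta_d})$-approximation; (2) under randomized ETH, it has no polynomial-time $r^{\theta_d-\epsilon}$-approximation for any $\epsilon>0$, even when diffusion is deterministic. The exponents begin $1/3,\ 2/5,\ 6/13,\ 24/47$ and grow as $1-\sqrt{2/d}+O(1/d)$. The algorithm either rounds a linear program or branches on one seed. The lower bound combines an agreement theorem for lists of local assignments with a code built from ideals of bivariate polynomials.**

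***Index Terms*—Influence Maximization; Approximation Algorithms; Hardness of Approximation; Non-submodularity; Agreement Testing**

## I. Introduction

The spread of information through social networks is often valuable only when it reaches several people in the same group. A team adopts a tool once enough of its members want it, and a committee acts once enough of its members agree. Classic Influence Maximization (IM) [1] counts users one at a time. Its objective is therefore submodular and can be approximated within a constant factor.

Nguyen, Zhou and Thai [2] introduced IMC to capture the group effect. Each of $r$ disjoint communities pays a benefit when its number of activated members reaches its threshold. For thresholds at most $d$, they obtained the ratios $O(r/k)$ and $O(k^{d-1})$. The better of the two is $O(r^{1-1/d})$, which is $O(\sqrt r)$ for $d=2$. They also proved hardness $r^{1/(\log\log r)^{O(1)}}$ under ETH, and described the square-root ratio as tight to it. However, the exponent in that lower bound tends to zero, so the true ratio was left undetermined for every $d\ge2$.

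In this paper, we determine how much approximability is lost when a community needs $d$ members instead of one. Our contributions are:

- For every fixed $d\ge2$ and budget $k\ge d$, we give a randomized polynomial-time $O(r^{\theta_d})$-approximation. Community sizes, benefits and edge probabilities are arbitrary.
- Under randomized ETH, we show that the exponent $\theta_d$ is optimal for every fixed $d\ge2$. Table I lists its values.
- Under the same hypothesis, IMC with unbounded thresholds is inapproximable within $r^{1-\epsilon}$. This holds even when each threshold is half the size of its community.

**TABLE I: Exponent of $r$ in the approximation ratio**

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | large |
|---|---|---|---|---|---|---|---|
| From [2] | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 | $1-1/d$ |
| $\theta_d$ | 1/3 | 2/5 | 6/13 | 24/47 | 20/37 | 180/319 | $1-\sqrt{2/d}+O(1/d)$ |

**Related work.** Zhu et al. [3] studied group influence with fractional thresholds, and Pham et al. [4] studied a minimum-cost version. Schoenebeck and Tao [5] proved strong hardness when the diffusion itself is non-submodular. In IMC, the diffusion is standard and only the payoff has thresholds. The lower bound in [2] is inherited from Manurangsi's result on Densest $k$-Subgraph [6]. A strengthened planted clique hypothesis rules out an $o(k)$-approximation for that problem [7], but this ratio is measured in the budget and not in the number of communities.

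Our reduction starts from the construction of Dinur and Manurangsi [8], in which a label is an assignment satisfying a random set of clauses. Their agreement theorem concerns one label per set and agreement on pairwise intersections. We need many labels per set and agreement on higher intersections. Our proof uses entropy increments of random walks, as in Kaimanovich and Vershik [9], and an inequality modeled on Ruzsa's entropic triangle inequality [10]. The simplest block of our code has the dimensions of a minimum-bandwidth regenerating code [11]. Our linear program is in the spirit of knapsack-cover inequalities [12]. Balancing a guess of a few vertices against simpler solutions is familiar from Densest $k$-Subgraph [13] and Label Cover [14].

**Organization.** Section II defines the problem and states the results. Section III proves the lower bound. Section IV solves the sampled problem, and Section V transfers its guarantee to IMC. Section VI concludes the paper.

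## II. Models and Problem Definition

### A. Propagation Model and Problem Definition

A network is a directed graph $G=(V,E,w)$ with $n$ nodes and edge probabilities $w_e$. We use the Independent Cascade model in its live-edge form [1]. Each edge $e$ is kept independently with probability $w_e$, and a seed set activates every node that it can reach.

We are given disjoint communities $C_1,\dots,C_r\subseteq V$, with thresholds $1\le h_i\le|C_i|$ and benefits $b_i>0$. Let $b=\sum_ib_i$. Community $C_i$ is *influenced* if at least $h_i$ of its members are activated. Let $c(S)$ be the expected benefit of the communities influenced by $S$.

**Definition 1.** *($\mathrm{IMC}_d$) Given an instance in which all $h_i\le d$, and a budget $k\ge d$, find a set $S$ of at most $k$ nodes that maximizes $c(S)$.*

An $R$-approximation returns a set of value at least $\mathrm{OPT}/R$ with probability at least $2/3$. Except in the asymptotic formula for $\theta_d$, hidden constants may depend on $d$. Logarithms are in base 2 unless indicated.

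*Randomized ETH* (cf. [15]) states that, for some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m_0$ clauses in time $O(2^{c_0m_0})$.

### B. The Approximation Exponent

For integers $0\le\rho\le d-1$, define

$$\Lambda(\rho)=1+\sum_{s=1}^{\rho}\frac d{d-s},\qquad\text{so that}\qquad\theta_d=\max_\rho\frac{\rho}{\Lambda(\rho)} .$$

**Theorem 1.** *Assume randomized ETH. For every fixed $d\ge2$ and $\epsilon>0$, $\mathrm{IMC}_d$ has no randomized polynomial-time $r^{\theta_d-\epsilon}$-approximation. This holds even on two-layer networks in which all edge probabilities and benefits equal 1 and $|C_i|=h_i=d$.*

**Theorem 2.** *For every fixed $d\ge2$, $\mathrm{IMC}_d$ has a randomized polynomial-time $O(r^{\theta_d})$-approximation.*

We will use the following properties of the exponent.

**Lemma 1.** *We have $\theta_d=1-\sqrt{2/d}+O(1/d)$. Every maximizer $\rho$ satisfies $d-\rho\ge\binom\rho2+1$, and hence $d\ge2\rho$ and $d\ge3\rho-2$.*

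*Proof.* For every $\rho\ge1$,

$$\frac{\Lambda(\rho)}\rho=1+\frac1\rho+\frac1\rho\sum_{s=1}^\rho\frac s{d-s}\ \ge\ 1+\frac1\rho+\frac\rho{2d}\ \ge\ 1+\sqrt{2/d}.$$

At $\rho=\lfloor\sqrt{2d}\rfloor$, both inequalities are tight up to $O(1/d)$. This proves the first claim.

The second claim is clear for $\rho=1$. For a maximizer $\rho\ge2$, comparison with $\rho-1$ gives $\Lambda(\rho)\ge\rho d/(d-\rho)$. Thus

$$1\ \ge\ \sum_{s=1}^{\rho-1}\frac{d(\rho-s)}{(d-\rho)(d-s)}\ >\ \frac{\binom\rho2}{d-\rho}.$$

The last two bounds follow from $(\rho-1)(\rho-2)\ge0$ and $(\rho-2)(\rho-3)\ge0$. □

## III. Inapproximability of IMC

The candidate seeds in our reduction are local assignments of a formula. Each community tests whether $d$ of them are consistent. A seed set may contain many assignments to the same variables, and the test must withstand this. **Two pieces** are needed:

- A theorem saying that, for an unsatisfiable formula, all agreements within a seed set are explained by a few pointers from each seed.
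- A code that turns consistency into a test that consistent seeds pass as often as possible.

### A. Ordering Local Assignments

We use the quasi-linear PCP theorem [16], [17], as stated in [8, Theorem 6]. There are constants $\gamma\in(0,1)$, $D\ge1$ and $c_1$, and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas $\Phi$ with $m=O(m_0\log^{c_1}m_0)$ clauses, with the following properties. Every variable of $\Phi$ occurs in at most $D$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\gamma m$ clauses, and we call $\Phi$ a *no-instance*. By taking disjoint copies, we may assume $m\ge m_0$.

Fix $\eta\in(0,1)$ and define the constants

$$\zeta=\frac{\gamma^2}{400D^4},\qquad J=\Big\lceil\frac3{\eta\zeta}\Big\rceil,\qquad L=2^Jd .$$

Let $\alpha=\Theta(\log^{-c_1-1}m)$, and let $k$ be an integer with $\log k=\Theta(\alpha^{L+4}m)$. In particular, $m=k^{o(1)}$. Throughout this section, $m$ is sufficiently large.

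Create $k$ *slots*. Each slot $u$ receives a set $Q_u$ that contains each clause independently with probability $\alpha$. Let $X_u$ be the set of variables occurring in $Q_u$, and let $X_I=\bigcap_{u\in I}X_u$. A *label* $a$ consists of a slot $u(a)$ and an assignment to $X_{u(a)}$ that satisfies $Q_{u(a)}$.

**Lemma 2.** *With probability $1-o(1)$, the following hold.*

*(a) For all $u\ne v$, we have $|X_u|\le6\alpha m$ and $|X_u\cap X_v|\le4D^2\alpha^2m$.*

*(b) For every set $\mathcal Z$ of at least $\alpha^3m$ clauses, there is a set $\mathcal E(\mathcal Z)$ of at most $Lm$ slots such that every nonempty set $I$ of at most $L$ slots outside $\mathcal E(\mathcal Z)$ satisfies*

$$\Big|\mathcal Z\cap\bigcap_{u\in I}Q_u\Big|\ge\alpha^{|I|}|\mathcal Z|/2. \tag{1}$$

*Proof.* The quantities in (a) have means at most $3\alpha m$ and $3D^2\alpha^2m$. Each depends on at most $2m$ independent choices, and one choice changes it by at most 3. By McDiarmid's inequality, each bound fails with probability $\exp(-\Omega(\alpha^4m))=o(k^{-2})$.

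For fixed $\mathcal Z$ and $I$, Chernoff's bound shows that (1) fails with probability at most $\exp(-\alpha^{L+3}m/8)$. These events are independent for disjoint sets $I$. So the probability that some $\mathcal Z$ has $m$ disjoint failing sets is at most

$$2^m(k+1)^{Lm}\exp(-\alpha^{L+3}m^2/8)=o(1).$$

Take $\mathcal E(\mathcal Z)$ to be the union of a maximal disjoint family of failing sets. □

From now on, the sets $Q_u$ are fixed and satisfy Lemma 2. A *link* from a label $a$ is a pair $(a',I)$ such that $u(a')\ne u(a)$, the set $I$ has at most $d$ slots and contains both $u(a)$ and $u(a')$, and $a,a'$ agree on $X_I$. The *trace* of this link is $I\setminus\{u(a)\}$.

**Theorem 3.** *Let $\Phi$ be a no-instance, and let $S$ be any set of at most $k$ labels. There are a linear order $\prec$ on $S$ and sets $P(a)$ of at most $k^\eta$ slots, with $u(a)\notin P(a)$, such that $P(a)\cap I\ne\emptyset$ for every link $(a',I)$ from $a$ with $a\prec a'$.*

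*Proof.* Let $K=\lceil k^\eta/d\rceil$. It suffices to find, in every nonempty $S'\subseteq S$, a label $a$ that does not have $K$ links into $S'$ with pairwise disjoint traces. We then place $a$ first, let $P(a)$ be the union of a maximal disjoint family of these traces, and continue with $S'\setminus\{a\}$.

Suppose instead that every label of some nonempty $S'$ has $K$ such links, and fix them. We derive a contradiction in four steps.

*Step 1: A random walk.* Let $(a_i)_{i\in\mathbb Z}$ be a stationary Markov chain on $S'$ that follows one of the $K$ links uniformly at each step. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. By stationarity, we may define

$$f_\ell=\mathsf H(a_\ell\mid a_0)=\mathsf H(a_0\mid a_\ell).$$

This sequence lies in $[0,\log k]$. It is nondecreasing, since $f_{\ell+1}\ge\mathsf H(a_{\ell+1}\mid a_0,a_1)=f_\ell$. Hence some $\ell\in\{1,2,4,\dots,2^{J-1}\}$ satisfies $f_{2\ell}-f_\ell\le(\log k)/J$.

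Put $a=a_0$ and $a^*=a_\ell$, and let $W$ be the sequence of links from $a$ to $a^*$. Given $a^*$, draw a second copy $(a',W')$ of $(a,W)$, conditionally independent of the whole chain. Then $(a',a_{2\ell})$ has the same law as $(a,a_{2\ell})$, so

$$\mathsf H(a'\mid a)+\mathsf H(a_{2\ell}\mid a,a')\le\mathsf H(a_{2\ell}\mid a)+\mathsf H(a'\mid a_{2\ell})=2f_{2\ell}.$$

We also have $\mathsf H(a_{2\ell}\mid a,a')\ge\mathsf H(a_{2\ell}\mid a^*)=f_\ell$ and $\mathsf H(a'\mid a,W)=\mathsf H(a'\mid a^*)=f_\ell$. Therefore

$$\mathsf I(W;a'\mid a)\le2(f_{2\ell}-f_\ell)\le\frac{2\log k}J. \tag{2}$$

Similarly, the link $W_0$ from $a_{-1}$ to $a$ satisfies

$$\mathsf I(W_0;a^*\mid a_{-1})=f_{\ell+1}-f_\ell\le\frac{\log k}J. \tag{3}$$

*Step 2: The walk avoids small sets.* Consider a segment of at most $\ell$ links. Let $Y$ be a random variable whose mutual information with the segment, given its starting label, is at most $2(\log k)/J$. Let $\mathcal E$ be a set of at most $(L+1)m$ slots determined by $Y$ and the starting label. We claim that the probability $p$ that some trace of the segment meets $\mathcal E$ is at most $\zeta$.

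The $K$ traces at each label are disjoint. So if the segment and $Y$ were conditionally independent, the probability would be at most $p_0=\ell(L+1)m/K=k^{-\eta+o(1)}$. Data processing for relative entropy gives

$$p\log(1/p_0)-1\le2(\log k)/J.$$

Thus $p\le3/(\eta J)\le\zeta$.

*Step 3: The labels $a$ and $a'$ nearly agree.* Let $\mathrm{Dis}$ be the set of variables to which $a$ and $a'$ assign different values. Let $\mathcal Z$ be the set of clauses containing such a variable. Suppose $|\mathrm{Dis}|\ge3\alpha^3m$, so that $|\mathcal Z|\ge\alpha^3m$.

The traces of $W$ and $W'$ contain at most $2\ell d\le L$ slots in total. If they all avoid $\mathcal E(\mathcal Z)$, then (1) gives a variable $x\in\mathrm{Dis}$ that belongs to $X_u$ for every one of these slots. It also belongs to $X_{u(a)}$ and $X_{u(a')}$. Every link of both walks then preserves the value of $x$. So $a(x)=a^*(x)=a'(x)$, which is impossible.

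Hence one of the two walks meets $\mathcal E(\mathcal Z)$. By (2), Step 2 and symmetry,

$$\Pr\big[|\mathrm{Dis}|\ge3\alpha^3m\big]\le2\zeta. \tag{4}$$

*Step 4: Decoding.* Given $a^*$, call a slot $u$ *light* if $\Pr[u(a)=u\mid a^*]\le1/m$. At most $m$ slots are not light. For a variable $x$ and $v\in\{0,1\}$, let

$$p_x(v)=\Pr\big[u(a)\text{ is light},\ x\in X_{u(a)},\ a(x)=v\ \big|\ a^*\big].$$

Let $\psi$ assign to each $x$ a value maximizing $p_x(v)$. It violates a set $\mathcal Z^*$ of at least $\gamma m$ clauses, and this set is determined by $a^*$.

The slot $u(a)$ lies in the trace of $W_0$. By (3) and Step 2, with probability at least $1/2$ it is light and lies outside $\mathcal E(\mathcal Z^*)$. In that event, $a$ satisfies at least $\alpha\gamma m/2$ clauses violated by $\psi$. It therefore differs from $\psi$ on at least $\alpha\gamma m/(2D)$ variables. Consequently,

$$\mathbb E\sum_x\min_vp_x(v)\ge\frac{\alpha\gamma m}{4D}.$$

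Let $\chi$ be the indicator that both $u(a)$ and $u(a')$ are light. There are at most $3m$ variables, so conditional independence and Cauchy–Schwarz give

$$\mathbb E\big[\chi\,|\mathrm{Dis}|\big]=\mathbb E\sum_x2p_x(0)p_x(1)\ge\frac2{3m}\Big(\frac{\alpha\gamma m}{4D}\Big)^2=\frac{\gamma^2\alpha^2m}{24D^2}.$$

On the other hand, $a$ and $a'$ share a light slot with probability at most $1/m$. By (4) and Lemma 2(a),

$$\mathbb E\big[\chi\,|\mathrm{Dis}|\big]\le3\alpha^3m+8\zeta D^2\alpha^2m+3=\Big(\frac{\gamma^2}{50D^2}+o(1)\Big)\alpha^2m .$$

These two bounds contradict each other. □

### B. A Code with Prescribed Dimensions

Fix a maximizer $\rho$ of $\rho/\Lambda(\rho)$. For $j\ge0$, define

$$\Gamma_j=\sum_{s=j+1}^\rho\frac{s-j}{d-s},\qquad\Delta_j=\Gamma_j-\Gamma_{j+1}=\sum_{s=j+1}^\rho\frac1{d-s}.$$

Both vanish for $j\ge\rho$. Direct calculation gives

$$\Lambda(\rho)=1+\rho+\Gamma_0,\qquad(d-j)\Delta_j-\Gamma_j=\rho-j\quad(0\le j\le\rho). \tag{5}$$

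Fix a finite field $\mathbb F$ of characteristic 2 with more than $d$ elements. Let $q=|\mathbb F|^\kappa$, where $\kappa$ is a positive multiple of $d!$.

**Lemma 3.** *There are an explicit $\mathbb F$-vector space $\Omega$ and linear maps $\pi_1,\dots,\pi_d$ defined on it with the following properties. Write $\Omega_j=\ker\pi_j$ and $\Omega_T=\bigcap_{j\in T}\Omega_j$, with $\Omega_\emptyset=\Omega$.*

*(i) $|\Omega_T|=q^{\Gamma_{|T|}}$. Hence $|\pi_j\Omega_T|=q^{\Delta_{|T|}}$ for $j\notin T$.*

*(ii) If $|T|<\rho$, then $\bigcap_{j\notin T}(\Omega_T+\Omega_j)=\Omega_T$.*

*(iii) If $\rho\ge2$, then $\Omega_i+\Omega_{i'}+\Omega_j=\Omega$ for distinct $i,i',j$.*

*Proof.* Choose distinct nonzero $\lambda_1,\dots,\lambda_d\in\mathbb F$, and let $l_j=y+\lambda_jx+\lambda_j^2$. Any three of these polynomials span $\langle1,x,y\rangle$. The lines $l_j=0$ meet pairwise, no three are concurrent, and none contains the origin.

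For $0\le e\le\rho-1$, let $\Omega^e$ consist of the polynomials of degree at most $e+\rho-1$ in the ideal $(x^e,y^e)$ of $\mathbb F[x,y]$. Let $\pi_j$ be reduction modulo $l_j$. Each $l_j$ is invertible modulo the ideal, so

$$\Omega^e_T=\Big(\prod_{j\in T}l_j\Big)\cdot\big\{f\in(x^e,y^e):\deg f\le e+\rho-1-|T|\big\}. \tag{6}$$

This space is zero for $|T|\ge\rho$. When $|T|$ increases from $j<\rho$ to $j+1$, its dimension drops by the number of monomials of degree $e+\rho-1-j$ in the ideal. That number is

$$(\rho-j)+\min(\rho-j,e)=\sum_{s=j+1}^\rho\big(1+\mathbf 1_{e>\rho-s}\big).$$

Let $\Omega$ be the direct sum of $n_e$ copies of each $\Omega^e$, where

$$n_0=\frac{2\kappa}{d-1}-\frac\kappa{d-\rho},\qquad n_e=\frac\kappa{d-\rho+e-1}-\frac\kappa{d-\rho+e}\quad(e\ge1).$$

These are nonnegative integers because $d\ge2\rho$. Telescoping gives $\sum_en_e(1+\mathbf 1_{e>\rho-s})=\kappa/(d-s)$ for $1\le s\le\rho$. So the total drop in dimension is $\kappa\Delta_j$, which proves (i).

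It suffices to check (ii) and (iii) in each summand. Suppose $f\in\Omega^e_T+\Omega^e_j$ for every $j\notin T$, and let $t\in T$. Then $f$ vanishes at the point where line $t$ meets line $j$. This gives $d-|T|\ge2\rho-1$ zeros on line $t$, since $d\ge3\rho-2$. As $\deg f\le2\rho-2$, we get $\pi_tf=0$. This proves (ii).

By (6), the sum in (iii) is spanned by the products of $1,x,y$ with the elements of the ideal of degree at most $e+\rho-2$. For $\rho\ge2$, these products span $\Omega^e$. □

For $d\le3$, we have $\rho=1$ and the code is a repetition code. Properties (ii) and (iii) become necessary from $d=4$ onward.

### C. The Reduction

Choose $\kappa$ so that $k=dq$ satisfies $\log k=\Theta(\alpha^{L+4}m)$. Split the slots into $d$ groups of size $q$. The budget is $k$. The first layer of the network has one node for every label. The second layer consists of $r=q^{\Lambda(\rho)}$ communities, each with $d$ new members, threshold $d$ and benefit 1.

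The edges into each community are generated independently, as follows.

1. For each $j\in[d]$, choose a uniform slot $u_j$ from group $j$. For $T\subsetneq[d]$, let $I_T=\{u_j:j\notin T\}$.
2. For each $T\subsetneq[d]$, choose a uniformly random table $\phi_T$ that maps assignments of $X_{I_T}$ to $\Omega_T$.
3. Give each label $a$ of slot $u_j$ the *message*
$$\mu(a)=\sum_{T\not\ni j}\pi_j\,\phi_T\big(a|_{X_{I_T}}\big).$$
4. If $\mu(a)=0$, add an edge of probability 1 from $a$ to the $j$-th member.

**Lemma 4.** *If $\Phi$ is satisfiable, there is a fixed set of $k$ labels that influences each community with probability at least $q^{-\Gamma_0}$.*

*Proof.* Restrict a satisfying assignment $\psi$ to every slot, and let $\sigma=\sum_T\phi_T(\psi|_{X_{I_T}})$. Since $\pi_j$ vanishes on $\Omega_T$ for $j\in T$, the label of $u_j$ has message $\pi_j\sigma$. The term with $T=\emptyset$ makes $\sigma$ uniform in $\Omega$. Thus $\sigma=0$ with probability $q^{-\Gamma_0}$. □

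### D. Soundness

We first need a fact about digraphs. Consider a loopless digraph on $[d]$ with out-neighborhoods $N(i)$. Call a set $Z$ *dominated* if every vertex of $Z$ has an in-neighbor outside $Z$. Every $N(i)$ is dominated, and so is every subset of a dominated set.

**Lemma 5.** *There is a dominated set $Z$, of size $z$ and with complement $A$, of one of the following types.*

*(I) $z=\rho$.*

*(II) $z<\rho$, and no arc has both ends in $A$.*

*(III) $1\le z<\rho$, no dominated set is larger than $Z$, and some arc has both ends in $A$. Moreover, $|N(i)|\le z$ for all $i\in A$, with equality for at most two of them.*

*Proof.* Suppose (I) is unavailable, and let $z<\rho$ be the largest size of a dominated set. All out-degrees are at most $z$. Among the dominated sets of size $z$, choose $Z$ to maximize the number of vertices $i$ with $N(i)=Z$. If no arc lies inside $A$, we have (II). Otherwise $z\ge1$, and it remains to count the vertices of $A$ with out-degree $z$.

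If there is such a vertex, our choice ensures that $Z=N(i^*)$ for some $i^*\in A$. Every $i\in A$ satisfies $N(i)\subseteq Z\cup\{i^*\}$, since any other out-neighbor could be added to $Z$. So the arc inside $A$ enters $i^*$.

The set $Z\cup\{i^*\}$ is not dominated. Hence some $t\in Z$ has no in-neighbor in $A\setminus\{i^*\}$. It follows that $i^*$ is the only vertex with neighborhood $Z$. It also follows that every other vertex of $A$ with out-degree $z$ has neighborhood $(Z\setminus\{t\})\cup\{i^*\}$. By the choice of $Z$, there is at most one such vertex. □

**Lemma 6.** *If $\Phi$ is a no-instance, every fixed set $S$ of at most $k$ labels influences a community with probability $O(q^{-\Gamma_0-\rho+d\eta})$.*

*Proof.* Take $\prec$ and $P(\cdot)$ from Theorem 3.

*Shortening the lists.* Suppose a slot $u$ of group $j$ has more than $q^{\Delta_0}$ labels in $S$. For the analysis, replace them by $q^{\Delta_0}$ *wildcards*, one for each $v\in\pi_j\Omega$. The wildcard $v$ has message $v+\xi_u$, where $\xi_u$ is an independent uniform element of $\pi_j\Omega$. Its set $P$ is empty. One wildcard of the slot always has message zero.

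Call the wildcards and the remaining labels *tokens*. There are at most $k$ tokens, and at most $q^{\Delta_0}$ in any slot.

*Certificates.* Consider tokens $a_1,\dots,a_d$, where $a_j$ belongs to a slot $u_j$ of group $j$. They define a loopless digraph by

$$N(i)=\{j:u_j\in P(a_i)\}.$$

Choose $Z$ and $A$ by Lemma 5. The *certificate* of the tuple records the type, the set $Z$, all $d$ slots, and the tokens $(a_i)_{i\in A}$. It omits the tokens in $Z$. Its *weight* is the probability that all recorded tokens have message zero, given that the community uses these slots.

If $S$ influences the community, then some certificate on its slots has all messages zero. Each tuple of slots has probability $q^{-d}$. So it suffices to show that the distinct certificates have total weight

$$O\big(q^{\,d-\rho-\Gamma_0+d\eta}\big). \tag{7}$$

Since $Z$ is dominated, its slots lie in $\bigcup_{i\in A}P(a_i)$. Hence there are $O(q^{d-z+d\eta})$ certificates with $|Z|=z$.

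*A bound on weights.* List $A$ as $i_0,i_1,\dots$, with the labels in decreasing $\prec$-order and the wildcards anywhere. Let $i=i_s$ and $B=\{i_0,\dots,i_{s-1}\}$. We claim that

$$\Pr\big[\mu(a_i)=0\ \big|\ (\mu(a_{i'}))_{i'\in B}\big]\le\frac1{|\pi_i(\Omega_B+\Omega_{N(i)})|}\le q^{-\Delta_{\min(s,|N(i)|)}}. \tag{8}$$

This is clear for a wildcard. A label $a_i$ reads one entry of $\phi_B$, and no token indexed by $B$ reads that table. It also reads one entry of $\phi_{N(i)}$. If a label $a_{i'}$ with $i'\in B$ read the same entry, then $(a_{i'},I_{N(i)})$ would be a link from $a_i$ with $a_i\prec a_{i'}$. But $I_{N(i)}$ misses $P(a_i)$, contrary to Theorem 3. Conditioning on all randomness other than these entries proves (8).

*Type I.* Here $|A|=d-\rho\ge\rho$. By (8), each weight is at most $q^{-\Delta_0-\dots-\Delta_{\rho-1}}=q^{-\Gamma_0}$. Multiplying by the number of certificates gives (7).

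*Type II.* Now $N(i)\subseteq Z$ for all $i\in A$. By Theorem 3, the recorded labels read distinct entries of $\phi_Z$.

Choose independent uniform elements $\tau\in\Omega$ and $\tau_i\in\Omega_Z$ for $i\in A$. Add $\tau$ to every entry of $\phi_\emptyset$. For a label $a_i$, add $\tau_i$ to the entry of $\phi_Z$ that it reads. For a wildcard $a_i$, add $\pi_i(\tau+\tau_i)$ to $\xi_{u_i}$. These changes preserve the distribution of the messages, and they shift the message vector by

$$\big(\pi_i(\tau+\tau_i)\big)_{i\in A}.$$

The shift is uniform on a subspace containing $\prod_{i\in A}\pi_i\Omega_Z$. The quotient of the two spaces is isomorphic to $\Omega/\bigcap_{i\in A}(\Omega_Z+\Omega_i)$, which is $\Omega/\Omega_Z$ by Lemma 3(ii). By (5), the subspace has size

$$q^{(d-z)\Delta_z+\Gamma_0-\Gamma_z}=q^{\Gamma_0+\rho-z}.$$

Each weight is at most the reciprocal of this size, which gives (7).

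*Type III.* An arc $i\to i'$ inside $A$ leaves at most $k^\eta q^{\Delta_0}$ choices for $a_{i'}$ once $a_i$ is known. So the number of certificates is only $O(q^{d-z-1+\Delta_0+d\eta})$.

In (8), position $s$ contributes at least $\Delta_{\min(s,z-1)}$ to the exponent, with at most $\nu=2$ exceptions. Each exception loses at most $\Delta_{z-1}-\Delta_z=1/(d-z)$.

When $d=4$, we may take $\nu=1$. In this case $\rho=2$, $z=1$ and $A=\{i_0,i_1,i_2\}$. Position 0 is never an exception. By the first bound in (8) and Lemma 3(iii), position 1 is an exception only if $N(i_1)=\{i_0\}$. If position 2 is also an exception, then $N(i_0)=\emptyset$, and so $N(i_2)=Z$. But then $Z\cup\{i_0\}$ is dominated, contrary to (III).

Thus each weight is at most $q^{-\omega}$, where by (5)

$$\begin{aligned}\omega&=\Gamma_0-\Gamma_{z-1}+(d-2z+1)\Delta_{z-1}-\frac\nu{d-z}\\&=\Gamma_0+\rho-z+1-z\Delta_{z-1}-\frac\nu{d-z}.\end{aligned}$$

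Multiplying by the number of certificates gives (7), provided that

$$\Delta_0+z\Delta_{z-1}+\frac\nu{d-z}\le2. \tag{9}$$

For fixed $\rho$, $z$ and $\nu$, the left side decreases with $d$. By Lemma 1, the following cases are exhaustive.

- If $\rho=2$ and $d=4$, it equals $5/6+5/6+1/3=2$.
- If $\rho=2$ and $d\ge5$, it is at most $5/3$.
- If $\rho=3$, then $d\ge7$. It is at most $47/30$ for $z=1$ and $23/12$ for $z=2$.
- If $\rho\ge4$, it is at most
$$\frac{\rho+z(\rho-z+1)+2}{d-\rho}\le\frac{\rho+(\rho+1)^2/4+2}{\binom\rho2+1}\le2,$$
where the last inequality is equivalent to $3\rho^2-10\rho-1\ge0$.

This proves (9) and the lemma. □

### E. Completing the Reduction

*Proof of Theorem 1.* We may assume $\epsilon<1$. Set $\eta=\epsilon/(2d)$, and recall that $r=q^{1+\rho+\Gamma_0}$.

If $\Phi$ is satisfiable, Lemma 4 and Chernoff's bound give $\mathrm{OPT}\ge q^{1+\rho}/2$ with probability $1-o(1)$.

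Now let $\Phi$ be a no-instance. For a fixed set of at most $k$ labels, the number of influenced communities is binomial. By Lemma 6, its mean is $O(q^{1+\epsilon/2})$. It therefore exceeds $q^{1+\epsilon}$ with probability at most $2^{-q^{1+\epsilon}}$. There are at most $(k2^{6\alpha m}+1)^k\le2^{q^{1+o(1)}}$ such sets, so with probability $1-o(1)$ none exceeds this value. A seed in the second layer affects only its own community. Hence $\mathrm{OPT}\le q^{1+\epsilon}+k\le2q^{1+\epsilon}$.

The gap between the two cases is at least $q^{\rho-\epsilon}/4$. Since $\Lambda(\rho)\ge2$, this exceeds $r^{\theta_d-\epsilon}=q^{\rho-\epsilon\Lambda(\rho)}$. Diffusion is deterministic, so the value of any returned seed set can be computed exactly.

The construction takes time $2^{O(\alpha m)}=2^{o(m_0)}$. Running it together with a polynomial-time $r^{\theta_d-\epsilon}$-approximation a constant number of times would thus contradict randomized ETH. □

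**Corollary 1.** *Assume randomized ETH. For every $\epsilon>0$, IMC with unrestricted thresholds has no randomized polynomial-time $r^{1-\epsilon}$-approximation, even if $h_i=|C_i|/2\le k$ for all $i$.*

*Proof.* By Lemma 1, some $d$ satisfies $\theta_d>1-\epsilon$. Add $d$ isolated members to each community in the reduction. The analysis is unchanged. □

When all $h_i\le k$, directly seeding the most valuable community is an $r$-approximation. So the exponent in Corollary 1 is also optimal.

## IV. Algorithm for the MAXR Problem

We use the Reverse Influenceable Community (RIC) samples of [2]. A sample $g$ consists of a live-edge graph and a source community $C_g$ with threshold $h_g$. Community $C_i$ is the source with probability $b_i/b$. Let $I_g(S)$ be the set of members of $C_g$ reached by $S$. Then

$$c(S)=b\cdot\Pr\big[|I_g(S)|\ge h_g\big]. \tag{10}$$

**Definition 2.** *(MAXR [2]) Given a collection $\mathcal R$ of samples, find a set $S$ of at most $k$ nodes that maximizes the fraction $F(S)$ of samples with $|I_g(S)|\ge h_g$.*

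If $k<2d$, we solve MAXR by enumeration, so assume $k\ge2d$. As in the MAF algorithm of [2], we can directly seed the $\lfloor k/d\rfloor$ most frequent source communities. This gives a set $S_0$ with

$$F(S_0)\ge\min\{1,\ k/(2dr)\}. \tag{11}$$

### A. Round or Branch (ROB)

The algorithm tries a target value $A\in[k/r,1]$. A linear program either yields a solution of value $\Omega(A)$, or shows how to guess one seed while sharply reducing the weight of the relevant samples.

Set $W_0=1$. For $0\le j<d$ and $t=d-j$, let $W_{j+1}$ be the least power of two that is at least $A^{1/t}W_j^{1-1/t}/k$.

At depth $j$, we hold a set $P$ of at most $j$ seeds and weights $0\le w_g\le1/|\mathcal R|$ such that

$$\sum_gw_g\le W_j,\qquad w_g>0\ \Rightarrow\ h_g-|I_g(P)|\le d-j. \tag{12}$$

A *state* of $g$ is a set $Y$ with $I_g(P)\subseteq Y\subseteq C_g$ and $|Y|<h_g$. Let $N_g(Y)$ be the set of nodes that reach a member of $C_g\setminus Y$ in $g$. Consider the following system in nonnegative variables $z_g$ and $p_{g,Y}$:

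$$\begin{aligned}&z_g+\sum_Yp_{g,Y}=w_g\quad\forall g,\qquad\qquad\sum_gz_g\le A,\\&\sum_gw^u_g\le W_{j+1}\quad\forall u\in V,\qquad\text{where }\ w^u_g=\sum_{Y:\,u\in N_g(Y)}p_{g,Y}.\end{aligned} \tag{13}$$

If (13) is feasible, then $(P\cup\{u\},w^u)$ satisfies (12) at depth $j+1$ for every $u$. Indeed, $w^u_g\le w_g$, and $w^u_g>0$ implies that $u$ reaches a member outside $I_g(P)$.

If (13) is infeasible, linear programming duality gives $\lambda\ge0$ and $x\in\mathbb R_{\ge0}^V$ such that

$$\sum_gw_g\min(\lambda,y_g)>\lambda A+W_{j+1}\sum_ux_u,\qquad y_g=\min_Y\sum_{u\in N_g(Y)}x_u. \tag{14}$$

Here $y_g=\infty$ if $g$ has no state. The inequality is strict and homogeneous, so we may perturb and rescale to obtain $\sum_ux_u=k$. *Rounding* adds to $P$ a total of $k-d$ nodes, drawn independently from the distribution $x/k$.

**Algorithm 1** ROB algorithm

**Input** $\mathcal R$, $k$, failure probability $\delta$  **Output** $S$

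```
1: Record S_0
2: for each A = 2^i k/r <= 1, i = 0, 1, ... do
3:     Visit(empty set, 0, weights 1/|R|)
4: Return the recorded set with the largest F

Visit(P, j, w):
5: if j = d then return
6: if (13) is feasible then
7:     for each u in V do Visit(P + u, j + 1, w^u)
8: else record Theta(r log(2/delta)) independent roundings
```

The recursion has depth $d$, and each sample has $O(n^{d-1})$ states. So the running time is polynomial for fixed $d$.

### B. Approximation Guarantee

**Lemma 7.** *If (13) is infeasible, rounding returns a set $S$ with $\mathbb E[F(S)]\ge A/(4d)^d$.*

*Proof.* Let $t=d-j$. We first show that

$$\sum_gw_g\min(1,y_g)^t\ge A. \tag{15}$$

This is immediate if the samples with $y_g>1$ have weight at least $A$. Otherwise, (14) gives

$$\sum_{g:\,y_g\le1}w_gy_g>kW_{j+1}\ge A^{1/t}W_j^{1-1/t},$$

and (15) follows from Hölder's inequality and (12).

Split the draws into $t$ blocks, each of size at least $\lfloor k/d\rfloor-1\ge k/(3d)$. Until $g$ is influenced, the members reached so far form a state. The next block then reaches a new member with conditional probability at least

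$$1-e^{-y_g/(3d)}\ge\frac{\min(1,y_g)}{4d}.$$

By (12), $t$ successes suffice when $w_g>0$. The lemma now follows from (15). □

**Theorem 4.** *For thresholds at most $d$, ROB returns an $O(r^{\theta_d})$-approximate solution to MAXR with probability at least $1-\delta$.*

*Proof.* Let $S^*$ be optimal, let $\beta=F(S^*)$, and let $R=(2^d+2)r^{\theta_d}$. We claim that if every system encountered for a target $A$ is feasible, then $\beta\le RA$.

Let $\mathcal R^*$ be the set of samples influenced by $S^*$. For $g\in\mathcal R^*$, the set $S^*$ meets $N_g(Y)$ for every state $Y$. Hence, in any call at depth less than $d$,

$$\sum_{u\in S^*}w^u(\mathcal R^*)\ge w(\mathcal R^*)-A.$$

Follow the branch $u\in S^*$ with the largest $w^u(\mathcal R^*)$ at each depth. By (12), for $1\le j\le d$,

$$\beta\le A(1+k+\dots+k^{j-1})+k^jW_j\le2Ak^{j-1}+k^jW_j. \tag{16}$$

By definition, $W_{j+1}/A\le(2/k)(W_j/A)^{(d-j-1)/(d-j)}$ and $W_0/A\le r/k$. Induction gives

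$$\frac{W_j}A\le2^j\Big(\frac r{k^{\Lambda(j)}}\Big)^{(d-j)/d}\quad(j<d),\qquad\frac{W_d}A\le\frac2k. \tag{17}$$

Define $\xi>0$ by $k^\xi=r^{\theta_d}$. If $\xi>d-1$, then (16) with $j=d$ gives $\beta\le4Ak^{d-1}\le RA$.

Otherwise, let $j=\lceil\xi\rceil$, and extend $\Lambda$ linearly between consecutive integers. The inequality $s\le\theta_d\Lambda(s)$ holds at the integers $0,\dots,d-1$, so it also holds at $\xi$. Thus

$$\log_kr=\frac\xi{\theta_d}\le\Lambda(\xi)=\Lambda(j)-(j-\xi)\frac d{d-j}.$$

By (17), $k^jW_j\le2^jAk^\xi$. Since $k^{j-1}\le k^\xi$, inequality (16) proves the claim.

If $\beta\le2Rk/r$, then $S_0$ is an $O(R)$-approximation by (11). Otherwise, the algorithm tries a target with $RA<\beta\le2RA$. By the claim, it meets an infeasible system.

Put $v=A/(4d)^d$. Since $F\le1$, Lemma 7 shows that one rounding has value at least $v/2$ with probability at least $v/2=\Omega(1/r)$. The repetitions therefore find a set of value at least $v/2=\Omega(\beta/R)$ with probability at least $1-\delta$. □

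## V. Algorithmic Framework to IMC

It remains to choose the number of samples.

*Proof of Theorem 2.* Draw $\lceil8r^2\ln(4(n+1)^k/\delta)\rceil$ independent RIC samples. By (10), Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every set $S$ of at most $k$ nodes satisfies

$$|F(S)-c(S)/b|\le\frac1{4r}.$$

Solve MAXR as in Section IV, with failure probability $\delta/2$, and let $S$ be the output. Let $S^*$ be optimal for IMC. Since $k\ge d$, any one community can be seeded directly. Hence $F(S)\ge1/r$ and $c(S^*)\ge b/r$. With probability at least $1-\delta$, we obtain

$$\frac{c(S)}b\ \ge\ \frac34F(S)\ \ge\ \Omega(r^{-\theta_d})\,F(S^*)\ \ge\ \Omega(r^{-\theta_d})\,\frac{c(S^*)}b .$$

Taking $\delta=1/3$ completes the proof. □

The proof uses the diffusion model only to sample live-edge graphs. Theorem 2 therefore also holds for the Linear Threshold model [1].

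## VI. Conclusion

Under randomized ETH, we determined the optimal approximation exponent of IMC, in terms of the number of communities, for every fixed threshold bound $d\ge2$. The same sum $\Lambda$ governs both sides of the result. In the algorithm, it measures how quickly branching reduces the weight of the samples. In the reduction, it fixes the dimensions of the code and the number of communities.

Our hard instances guarantee only $r\ge n^{1/(\log\log n)^{O(1)}}$, so the best ratio as a function of the network size $n$ is not settled here. The degree of ROB's running time also grows with $d$. Achieving the exponent $\theta_d$ with an algorithm that scales to large networks is a natural next step.
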